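\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\boldsymbol{1}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{prob}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Fisher Discriminants and Moment-Based Learners Are Stable for Every Data Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
AI error correctors often use the same few errors to fit a Fisher discriminant and to calibrate it, on the grounds that the discriminant is stable when its covariance matrices are well conditioned. We prove that its decisions are stable with no assumption on the data distribution. In dimension $d$, one more training example changes a given decision of Fisher's rule, or of thresholded least squares, with probability $O(\sqrt{d/n})$, on average over any $\sqrt{n/d}$ consecutive sample sizes beyond $n$. This rate is optimal. We also show that every rule computed from finitely many sample moments by algebraic operations, exponentials and optimisation has instability $O(n^{-1/2})$ under replacement of an example, at every sample size. Distribution-free guarantees for leave-one-out estimates, and for correctors that reuse their data, follow. In contrast, support vector machines can be unstable already in the plane.
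\end{abstract}

\section{Introduction}

AI systems built from data make mistakes, and retraining a large model after each of them is rarely an option. AI correctors \cite{gorban} are a cheap alternative. A small auxiliary rule, usually a Fisher discriminant in the feature space of the model, decides whether an answer should be trusted. Tyukin et al.\ \cite{tyukin} gave such rules performance guarantees that hold for all data distributions. Their theorem requires the discriminant to be independent of the examples that set its threshold.

Labelled errors are often too scarce for this, and in the experiments of \cite{tyukin} one sample serves both purposes. The authors defend the practice by an appeal to stability. They prefer Fisher discriminants to support vector machines (SVMs) because, for well-conditioned covariance matrices, the former should depend only weakly on the sample. This puts an assumption on the data back into a theory designed to have none. It also leaves a gap: a corrector outputs a sign, and an arbitrarily small change of a score can reverse a sign.

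The property that is needed is classical. A rule is \emph{hypothesis stable} if changing one training example is unlikely to change its decision \cite{rw,dw,kr}. Stability underlies the theory of leave-one-out estimates \cite[Ch.~24]{dgl} and of predictive inference without sample splitting \cite{jackknife,liang}. Distribution-free bounds are known for nearest neighbour rules \cite{rw}, certain potential function rules \cite{dw} and bagged scores \cite{bagging}. For linear methods, the usual results either control real-valued scores under boundedness and strong regularisation \cite{be}, or assume a model for the data \cite{gibbs}. We know of no distribution-free stability bound, useful for all $d\ll n$, for Fisher's rule, one of the first rules to which leave-one-out was applied \cite{lm}.

In this work we show that:
\begin{enumerate}
\item Fisher's rule and thresholded least squares have instability $O(\sqrt{d/n})$ for every distribution, on average over a short range of sample sizes, and this order is attained;
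\item every tame rule based on finitely many sample moments, including the whole projector construction of \cite{tyukin}, has instability $O(n^{-1/2})$ at every sample size, and may be fitted and calibrated on the same errors;
\item no such bound holds for the SVM, even when $d=2$.
\end{enumerate}

The upper bounds come from one idea. We give an example a continuously varying weight, and construct a bounded potential which never decreases along this path and rises by one if the decision changes. The potential is a simple function of the example and the fitted model. By Vapnik--Chervonenkis (VC) theory, such a function cannot tell whether the example belongs to the sample. Hence it seldom rises.

The closest mathematical results concern the average sensitivity of polynomial threshold functions \cite{gl,kane}. Fisher's rule is the sign of a polynomial whose degree is of order $d$. Even the optimal order of the Gotsman--Linial conjecture would therefore give only $d/\sqrt n$, which is void for $d\ge\sqrt n$. For semialgebraic rules and a fixed test point, Kane's theorem \cite{kane} gives the rate in item 2 up to a power of $\log n$, and the Gotsman--Linial order would give it exactly. Our bound also covers non-algebraic rules and test points that depend on the resampled examples. Writing sensitivity as a correlation with random signs is standard for unate functions (see \cite{kane2}), and our use of blocks follows \cite{peres}. Tame sets were brought to the related Littlewood--Offord problem in \cite{fks}, by other methods.

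Section~\ref{sec:notation} fixes notation and Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} contains the main results, Section~\ref{sec:example} treats the SVM, and Section~\ref{sec:conclusion} concludes.

\section{Notation}\label{sec:notation}

We put $\sgn t=1$ for $t>0$ and $\sgn t=-1$ otherwise, and $t_+=\max\{t,0\}$. Indicators are written $\one[\cdot]$ or $\one_E$. The letters $C,c,n_0$ denote positive absolute constants, which may change between lines; a subscript, as in $C_E$, shows what else a constant depends on.

A subset of a Euclidean space is \emph{tame} if it is defined by a first-order formula built from real constants, $+$, $\times$, $<$ and $\exp$. A function is tame if its graph is. Inverses, pseudo-inverses, eigenvalues, logarithms and sets of minimisers of tame functions are tame.

We use three standard facts.

\emph{(F1)} \cite[Sec.~8.3]{vershynin} Let $\mathcal G$ be a class of $\{0,1\}$- or $\{\pm1\}$-valued functions of VC dimension at most $V$, where $V\ge1$. For fixed points $z_i$ and independent fair signs $\sigma_i$,
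\[
\E\sup_{g\in\mathcal G}\Big|\frac1m\sum_{i=1}^m\sigma_ig(z_i)\Big|\le C\sqrt{V/m}.
\]
The same bound holds for $\E\sup_g|\frac1m\sum_i g(Z_i)-\E g(Z_1)|$ with i.i.d.\ $Z_i$.

\emph{(F2)} \cite{gj} A class with $p$ real parameters, defined by a Boolean combination of $s$ polynomial inequalities of degree at most $k$, has VC dimension at most $2p\log_2(8eks)$.

\emph{(F3)} \cite{wilkie}, \cite[Chs.~3 and 5]{vdd} If $E$ is tame, the sections $\{b:(a,b)\in E\}$ form a class of finite VC dimension, and their numbers of connected components are bounded uniformly in $a$.

\section{Problem Formulation}\label{sec:problem}

As in \cite{tyukin}, consider a trained classifier with a feature map into $\Real^d$, and fix one of its output labels. Each labelled input that receives this output gives an example $z=(x,y)$. Here $x\in\Real^d$ is the feature vector, $y=+1$ marks a correct answer, and $y=-1$ marks an error. Let $Z_1,Z_2,\dots$ be independent examples from an unknown distribution, and let $S_m$ consist of the first $m$.

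Fix class weights $\kappa_\pm>0$ and a ridge parameter $\lambda>0$. For a sample $S$ with class means $\mu_\pm$, the Fisher direction is $w=\Sigma^{-1}(\mu_+-\mu_-)$, where
\[
\Sigma=\lambda I+\sum_i\kappa_{y_i}(x_i-\mu_{y_i})(x_i-\mu_{y_i})^T .
\]
Given a test point $\xi\in\Real^d$, a threshold $\tau\in\Real$ and numbers $\rho_\pm\ge0$, the decision is
\begin{equation}\label{eq:fisher}
f(S)=\sgn\big(w^T(\xi-\rho_+\mu_+-\rho_-\mu_-)-\tau\big).
\end{equation}
We set $f(S)=-1$ if a class is missing. The \emph{classical rule} has $\kappa_\pm=1$, $\rho_\pm=1/2$, $\tau=0$. The choice $\rho_\pm=\tau=0$, $\xi=x-x'$ compares the scores of two points.

We also consider thresholded least squares, with arbitrary real responses $y$:
\begin{equation}\label{eq:ls}
f(S)=\sgn(\xi^T\hat w-\tau),\qquad \hat w=B^{-1}\sum_iy_ix_i,
\end{equation}
where $B=\lambda I+\sum_ix_ix_i^T$.

For $\lambda=0$, both decisions are defined as their limits when $\lambda\downarrow0$. The limits exist because the arguments of $\sgn$ are rational in $\lambda$. They are the usual unregularised decisions whenever the matrix is invertible and there is no tie. The \emph{instability} at size $m$ is
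\[
\beta_m=P\big(f(S_m)\ne f(S_{m+1})\big).
\]

Finally, a \emph{tame moment rule} is a decision of the form
\[
\one_E(\theta(S),\omega),\qquad \theta(S)=\sum_{z\in S}\phi(z),
\]
where $\phi$ is any measurable map into $\Real^D$ and $E\subset\Real^D\times\Real^p$ is tame. The query $\omega$ holds test points, thresholds and tuning parameters.

Let $\phi$ list $1$, $x$ and $xx^T$ for each class. This covers the projectors of \cite{tyukin}: principal components, chosen by explained variance, followed by a Fisher discriminant with empirical covariances. It also covers quadratic discriminants. With second moments of $(x,y)$ it covers the lasso and best subset regression with an information criterion. In each case ties are to be broken in a tame way.

\begin{prob}[Distribution-free stability]
Bound the probability that these decisions change when one training example is added or replaced, uniformly over data distributions and test points. For Fisher's rule, find the true dependence on the dimension.
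\end{prob}

\section{Main Results}\label{sec:main}

Theorem~\ref{thm:fisher} gives the sharp rate for Fisher's rule. Theorem~\ref{thm:tame} treats all tame moment rules. Theorem~\ref{thm:corrector} turns both into guarantees for a corrector that reuses its data.

\subsection{Theory}

\begin{thm}\label{thm:fisher}
(a) Let $f$ be given by \eqref{eq:fisher} or \eqref{eq:ls}. For every distribution, every $\xi$, all values of the parameters including $\lambda=0$, and all integers $0\le a\le b$,
\begin{equation}\label{eq:window}
\sum_{m=a}^{b}\beta_m\le 2+C\sum_{m=a}^{b}\sqrt{\frac{d}{m+1}} .
\end{equation}
This remains true if a fixed set of examples is added to every sample. In particular, the average of $\beta_m$ over any $L\ge\sqrt{n/d}$ consecutive sizes $m\ge n$ is at most $C\sqrt{d/n}$.

(b) Let $f$ be the classical rule and $n\ge n_0$. Suppose that either $\lambda>0$ and $3\le d\le n$, or $\lambda=0$ and $3\le d\le n/(32\log n)$. There are a distribution and a test point such that $\beta_m\ge c\sqrt{d/n}$ for all $n\le m<2n$.
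\end{thm}

{\it Proof of Theorem~\ref{thm:fisher}(a).} By dominated convergence we may assume $\lambda>0$. We need two lemmas. The first, a small variant of the Budan--Fourier count of sign changes, supplies the potential.

\begin{lem}\label{lem:signs}
Let $G$ be differentiable on $[0,t_1]$, and put $s_0=\sgn G$, $s_1=\sgn G'$. Suppose that $\epsilon s_1$ is non-increasing for some $\epsilon\in\{\pm1\}$. Then $\Psi=\frac12(s_0-\epsilon)s_1$ satisfies
\[
\one[s_0(0)\ne s_0(t_1)]\le\Psi(t_1)-\Psi(0).
\]
\end{lem}

{\it Proof of Lemma~\ref{lem:signs}.} If $s_1$ is constant, then $G$ is monotone in the direction $s_1$. The right side is then $\frac12s_1(s_0(t_1)-s_0(0))$, which equals the left side. Otherwise $s_1(0)=\epsilon$ and $s_1(t_1)=-\epsilon$, and the right side is
\[
\tfrac12(1-\epsilon s_0(t_1))+\tfrac12(1-\epsilon s_0(0)).
\]
This is non-negative, and equals $1$ if $s_0(0)\ne s_0(t_1)$. $\square$

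The second lemma says that a simple potential cannot keep rising.

\begin{lem}\label{lem:potential}
Let $\Psi(S,z)$ be independent of the ordering of $S$. Suppose that each function $\Psi(S,\cdot)$ is the average of two members of a class of $\{\pm1\}$-valued functions of VC dimension at most $V$. Put $\psi_m=\E\Psi(S_m,Z_{m+1})\in[-1,1]$. Then
\[
\begin{split}
&\E\big[\Psi(S_{m+1},Z_{m+1})-\Psi(S_m,Z_{m+1})\big]\\
&\qquad\le\psi_{m+1}-\psi_m+C\sqrt{V/(m+1)} .
\end{split}
\]
\end{lem}

{\it Proof of Lemma~\ref{lem:potential}.} By symmetry and (F1),
\[
\begin{split}
\E\Psi(S_{m+1},Z_{m+1})&=\E\,\frac1{m+1}\sum_{i=1}^{m+1}\Psi(S_{m+1},Z_i)\\
&\le\psi_{m+1}+C\sqrt{V/(m+1)}.\quad\square
\end{split}
\]

{\it Proof of Theorem~\ref{thm:fisher}(a) continued.} We apply Lemma~\ref{lem:potential} to the class $\mathcal G$ of functions
\[
\tilde z\mapsto\sgn(p_1^T\tilde z)\,\sgn\big((p_2^T\tilde z)(p_3^T\tilde z)+p_4^T\tilde z\big)
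\]
on $\Real^{d+2}$, with parameters $p_1,\dots,p_4\in\Real^{d+2}$. By (F2) its VC dimension is at most $Cd$.

\emph{Least squares.} Add an example $z=(x,y)$ to $S$ with weight $t\in[0,1]$, and let $G(t)=\xi^T\hat w(t)-\tau$. Differentiation gives
\[
G'(t)=\big(\xi^TB(t)^{-1}x\big)\big(y-\hat w(t)^Tx\big).
\]
By the Sherman--Morrison formula, each factor equals its value at $t=0$ divided by $1+t\,x^TB^{-1}x>0$. So $\sgn G'$ is constant. For any sample $S$ and any $z$, define
\[
\Psi(S,z)=\tfrac12\big(f(S)-1\big)\sgn\big((\xi^TB^{-1}x)(y-\hat w^Tx)\big),
\]
with $B$ and $\hat w$ computed from $S$. Lemma~\ref{lem:signs} with $\epsilon=1$ gives
\begin{equation}\label{eq:step}
\one[f(S)\ne f(S+z)]\le\Psi(S+z,z)-\Psi(S,z).
\end{equation}
As a function of $\tilde z=(x,y,1)$, the potential $\Psi(S,\cdot)$ is an average of two members of $\mathcal G$. Take expectations in \eqref{eq:step}, apply Lemma~\ref{lem:potential} and sum over $m$. The differences $\psi_{m+1}-\psi_m$ add up to at most $2$, which proves \eqref{eq:window}.

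\emph{Fisher's rule.} Now put $\tilde z=(x,1,0)$ if $y=+1$ and $\tilde z=(x,0,1)$ if $y=-1$. Suppose that $S$ contains both classes, and let $\nu_\pm$ be their total weights. Define
\[
A=\lambda\,\mathrm{diag}(I_d,0,0)+\sum_i\kappa_{y_i}\tilde z_i\tilde z_i^T .
\]
Its lower right block is $\mathrm{diag}(\nu_+,\nu_-)$, and the Schur complement of this block is $\Sigma$. For $u=(u_0,u_+,u_-)$ with $u_0\in\Real^d$, write $\bar u=u_0-u_+\mu_+-u_-\mu_-$. Block inversion gives
\begin{equation}\label{eq:schur}
u^TA^{-1}v=\bar u^T\Sigma^{-1}\bar v+\frac{u_+v_+}{\nu_+}+\frac{u_-v_-}{\nu_-}.
\end{equation}
Take $u=(\xi,\rho_+,\rho_-)$ and $v=(0,-1,1)$. The argument of $\sgn$ in \eqref{eq:fisher} is then
\[
G=u^TA^{-1}v+\frac{\rho_+}{\nu_+}-\frac{\rho_-}{\nu_-}-\tau .
\]

Add $z=(x,y)$ with weight $t\in[0,\kappa_y]$. Then $A$ becomes $A(t)=A+t\tilde z\tilde z^T$, the weight $\nu_y$ becomes $\nu_y+t$, and
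\begin{equation}\label{eq:derivative}
G'(t)=-\big(u^TA(t)^{-1}\tilde z\big)\big(v^TA(t)^{-1}\tilde z\big)-\frac{y\rho_y}{(\nu_y+t)^2}.
\end{equation}
Let $H=\tilde z^TA^{-1}\tilde z$. Since $A(t)^{-1}\tilde z=A^{-1}\tilde z/(1+tH)$,
\begin{equation}\label{eq:monotone}
y(\nu_y+t)^2G'(t)=\alpha\Big(\frac{\nu_y+t}{1+tH}\Big)^2-\rho_y ,
\end{equation}
where $\alpha$ does not depend on $t$. By \eqref{eq:schur} we have $H\ge1/\nu_y$, so the positive ratio in \eqref{eq:monotone} is non-increasing. If $\alpha>0$, the right side of \eqref{eq:monotone} is non-increasing. If $\alpha\le0$, it is negative throughout or zero throughout. In both cases $y\sgn G'$ is non-increasing.

For any $S$ containing both classes and any $z$, define
\[
\begin{split}
s_1(S,z)&=\sgn\big(-(u^TA^{-1}\tilde z)(v^TA^{-1}\tilde z)-y\rho_y/\nu_y^2\big),\\
\Psi(S,z)&=\tfrac12\big(f(S)-y\big)\,s_1(S,z).
\end{split}
\]
By \eqref{eq:derivative}, the signs of $G'$ at the two ends of the path are $s_1(S,z)$ and $s_1(S+z,z)$. Hence Lemma~\ref{lem:signs} with $\epsilon=y$ gives \eqref{eq:step} again. Every function of $y$ is linear in $\tilde z$, so $f(S)s_1(S,\cdot)$ and $-y\,s_1(S,\cdot)$ both belong to $\mathcal G$.

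If $S$ misses a class, put $\Psi(S,\cdot)=0$, which is the average of the constants $\pm1\in\mathcal G$. Then \eqref{eq:step} can fail only when $z$ is the sole member of its class in $S+z$, and it fails by at most $2$. For $S=S_m$ and $z=Z_{m+1}$ this event has probability at most $2/(m+1)$, by symmetry. Lemma~\ref{lem:potential} yields
\[
\beta_m\le\psi_{m+1}-\psi_m+C\sqrt{\frac d{m+1}}+\frac4{m+1},
\]
and \eqref{eq:window} follows by summation. Fixed extra examples change no step of either argument. $\square$

{\it Proof of Theorem~\ref{thm:fisher}(b).} We make the rule compute the parity of $d-2$ majority votes. Put $\Lambda=4\sqrt\lambda$ if $\lambda>0$, and $\Lambda=1$ otherwise. Let $Q_0=0$ and $Q_j=\Lambda(e_1+\dots+e_j)$, where $e_j$ are the coordinate vectors.

On the $j$-th line $\{tQ_{j-1}+(1-t)Q_j\}$, $1\le j\le d$, mark two points. The \emph{inner} one has $t=1/2$. The \emph{outer} one has $t(1-t)=-\frac14-\frac1{32n}$. The distribution has four parts, each of mass $1/4$:
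\begin{itemize}
\item the point $\Gamma e_1$, with label $+1$;
\item the inner point of line $1$, with label $-1$;
\item the inner point of line $d$, with label $-1$;
\item the uniform distribution on the $2(d-2)$ marked points of the other lines, with label $-1$.
\end{itemize}
Call a sample of size at most $2n$ \emph{good} if it contains the first three points and, when $\lambda=0$, every other point of the support too. For $n\le m<2n$, the sample $S_m$ fails to be good with probability at most $3(3/4)^n$ if $\lambda>0$, and at most $2de^{-n/(8d)}\le2n^{-3}$ if $\lambda=0$.

Fix a good sample. For an affine function $g(x)=p^Tx+p_0$, consider the quadratic form
\[
\lambda\|p\|^2+\sum_{i:\,y_i=-1}g(x_i)^2 .
\]
It is positive definite. Its minimum over $p_0$ is $p^T\Sigma p$, since the positive class has no scatter. In the coordinates $g_j=g(Q_j)$, $0\le j\le d$, we have $p_j=(g_j-g_{j-1})/\Lambda$, and the form has a tridiagonal matrix $T$.

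Let $K_j$ be the number of inner examples on line $j$ minus the number $N_j$ of outer ones. Then
\[
T_{j-1,j}=\frac{K_j}4-\frac{N_j}{32n}-\frac{\lambda}{\Lambda^2}.
\]
The last two terms total at most $1/8$. For a good sample this entry is therefore non-zero, and it is positive exactly when $K_j\ge1$. In particular $T_{01}>0$ and $T_{d-1,d}>0$.

Let $R=T^{-1}$. As $\Sigma^{-1}$ is the $p$-block of the inverse of the form,
\[
\begin{split}
\Lambda^2(\Sigma^{-1})_{1d}&=R_{1d}-R_{0d}-R_{1,d-1}+R_{0,d-1}\\
&=-\Big(1+\frac{T_{00}}{T_{01}}\Big)\Big(1+\frac{T_{dd}}{T_{d-1,d}}\Big)R_{0d}.
\end{split}
\]
The second equality uses the first and last rows of $TR=I$. By Cramer's rule,
\[
R_{0d}=\frac1{\det T}\prod_{j=1}^d(-T_{j-1,j}).
\]
Thus $(\Sigma^{-1})_{1d}\ne0$, and its sign reverses whenever one of $K_2,\dots,K_{d-1}$ moves from $0$ to $1$.

There are finitely many good samples, and $\Sigma$ and $\mu_-$ do not depend on $\Gamma$. Choose $\Gamma$ so large that $w_d$ has the sign of $(\Sigma^{-1})_{1d}$ for all of them. Then take $\xi=\Gamma'e_d$, with $\Gamma'$ so large that $f=\sgn w_d$ for all of them. A new example is an inner point of one of the lines $2,\dots,d-1$ with probability $1/8$. Hence
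\[
\beta_m\ge\tfrac18P(K_2=0)-P(S_m\text{ is not good}).
\]
Here $K_2$ is a lazy symmetric random walk with variance $s^2=m/(4(d-2))\le 2n/d$. Its characteristic function is non-negative, so $0$ is its most likely value. By Chebyshev's inequality,
\[
P(K_2=0)\ge\frac{3/4}{4s+1}\ge c\sqrt{d/n}.
\]
This proves the claim for $n\ge n_0$. $\square$

For a general moment rule we have no formula like \eqref{eq:monotone}. We use the number of earlier changes of the decision as the potential.

\begin{thm}\label{thm:tame}
For every tame set $E$ there is a constant $C_E$ with the following property. Let $S$ be an i.i.d.\ sample of size $n$ from any distribution, and obtain $S'$ by replacing its first $r$ examples with fresh ones, $1\le r\le n$. Then, for every $\phi$,
\[
P\big(\one_E(\theta(S),\omega)\ne\one_E(\theta(S'),\omega)\big)\le C_E\sqrt{r/n}.
\]
The query $\omega$ may be any measurable function of the $r$ removed and the $r$ inserted examples.
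\end{thm}

{\it Proof of Theorem~\ref{thm:tame}.} For $\theta,v\in\Real^d$ with $d$ replaced here by the number $D$ of moments, let $N(\theta,v,\omega)$ be the largest $l$ for which there are $t_0<\dots<t_l=0$ such that the values $\one_E(\theta+t_jv,\omega)$ alternate. By (F3), $N$ is bounded by some integer $k$. Each set $\{N\ge l\}$, $1\le l\le k$, is tame. By (F3) again, the functions
\[
(v,\omega)\mapsto\one[N(\theta,v,\omega)\ge l],\qquad\theta\in\Real^D,
\]
form a class of VC dimension at most some $V\ge1$. Both $k$ and $V$ depend only on $E$.

We claim that
\begin{equation}\label{eq:count}
\begin{split}
&\one\big[\one_E(\theta,\omega)\ne\one_E(\theta+v,\omega)\big]\\
&\qquad\le N(\theta+v,v,\omega)-N(\theta,v,\omega).
\end{split}
\end{equation}
Take a longest alternating sequence ending at $\theta$. If the decisions at $\theta$ and $\theta+v$ differ, append the point $\theta+v$. If they agree, move the last point to $\theta+v$. This proves \eqref{eq:count}.

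Split the sample into $b=\lfloor n/r\rfloor\ge n/(2r)$ blocks of size $r$ and a remainder. Draw two independent versions of every block, labelled $-1$ and $+1$. Let $v_i$ be the sum of $\phi$ over version $+1$ of block $i$ minus its sum over version $-1$. Let $\omega_i$ be the query formed with version $-1$ as the removed examples and version $+1$ as the inserted ones.

Let independent fair signs $\sigma_1,\dots,\sigma_b$ choose the versions, and let $\theta_\sigma$ be the resulting sum over the whole sample. Write $\theta_\sigma^{i,\pm}$ for this sum with $\sigma_i$ set to $\pm1$. Then $\theta_\sigma^{i,+}=\theta_\sigma^{i,-}+v_i$, and $(\theta_\sigma^{i,-},\theta_\sigma^{i,+},\omega_i)$ has the law of $(\theta(S),\theta(S'),\omega)$. By \eqref{eq:count}, the probability in the theorem is at most
\[
\begin{split}
&\frac1b\sum_{i=1}^b\E\big[N(\theta_\sigma^{i,+},v_i,\omega_i)-N(\theta_\sigma^{i,-},v_i,\omega_i)\big]\\
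&\quad=\frac2b\,\E\sum_{i=1}^b\sigma_iN(\theta_\sigma,v_i,\omega_i)\\
&\quad\le\frac2b\sum_{l=1}^k\E\sup_\theta\sum_{i=1}^b\sigma_i\one[N(\theta,v_i,\omega_i)\ge l].
\end{split}
\]
The pairs $(v_i,\omega_i)$ are independent of $\sigma$. So (F1) bounds the last line by $Ck\sqrt{V/b}$. $\square$

\begin{cor}[Leave-one-out estimates]\label{cor:loo}
Let $Z,Z_1,\dots,Z_n$, $n\ge2$, be i.i.d.\ random vectors. Let $\theta^{-i}=\sum_{j\ne i}\phi(Z_j)$, let $E$ be tame, and fix $\omega$. Put
\[
\begin{split}
\hat L&=\frac1n\sum_{i=1}^n\one_E(\theta^{-i},Z_i,\omega),\\
L&=P\big((\theta^{-n},Z,\omega)\in E\mid Z_1,\dots,Z_n\big).
\end{split}
\]
Then $\E|\hat L-L|\le C_E/\sqrt n$.
\end{cor}

{\it Proof of Corollary~\ref{cor:loo}.} For $i<n$, the samples behind $\theta^{-n}$ and $\theta^{-i}$ differ by replacing $Z_i$ with $Z_n$. Apply Theorem~\ref{thm:tame} with the query $(Z_i,\omega)$. It shows that substituting $\theta^{-n}$ for every $\theta^{-i}$ changes $\hat L$ by at most $C_E/\sqrt{n-1}$ in mean. By (F3) and (F1), the resulting average is within $C_E/\sqrt n$ of $L$ in mean. $\square$

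We now return to correctors. Condition on the numbers $n\ge2$ of errors and $n_+\ge1$ of correct examples. Algorithm~\ref{alg:corrector} calibrates a projector $h:\Real^d\to\Real$ by the leave-one-out comparisons of cross-conformal prediction and the jackknife+ \cite{vovk,jackknife}. If $h$ does not depend on the data, it is exactly the corrector of \cite{tyukin}.

\begin{algorithm}
\caption{AI corrector with data reuse}\label{alg:corrector}
\small
\KwIn{Errors $x_1,\dots,x_n$, correct examples, a method for fitting a projector, a level $\Delta\in(0,1)$.}
For each $i$, fit $h^{-i}$ to all the data except $x_i$\;
For $x\in\Real^d$, put $\hat r(x)=\frac1n\sum_{i}\one[h^{-i}(x_i)<h^{-i}(x)]$\;
\KwOut{The rule that rejects an answer with features $x$ if $\hat r(x)<\Delta$, and accepts it otherwise.}
\end{algorithm}

Given the training data, let $\gamma$ be the probability of rejecting a new error and $\upsilon$ the probability of accepting a new correct answer. Let $\hat\upsilon$ be the fraction of correct training examples that are accepted.

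\begin{thm}\label{thm:corrector}
For all distributions of errors and of correct answers, the following hold.

(a) If $h(x)$ is a tame function of $(\theta(S),x)$, then
\[
\begin{split}
\E(\Delta-\gamma)_+&\le C_h\,n^{-1/4},\\
\E|\upsilon-\hat\upsilon|&\le C_h\sqrt{\log(2nn_+)/n_+}.
\end{split}
\]

(b) Let $h(x)=w^Tx$, with $w$ the Fisher direction of Section~\ref{sec:problem}, and fix the correct examples. The average of $\E(\Delta-\gamma)_+$ over any $L\ge\sqrt{N/d}$ consecutive values $n>N$ is at most $C(d/N)^{1/6}$.
\end{thm}

{\it Proof of Theorem~\ref{thm:corrector}.} Let $X,X'$ be fresh independent errors. For any projector $h$ fitted to the training data, put $r(x)=P(h(X')<h(x)\mid\text{data})$. Given the data, $r(X)$ is stochastically at most uniform on $[0,1]$. Acceptance of $X$ implies $r(X)\ge\Delta-t$ or $|\hat r(X)-r(X)|>t$. So for every $t>0$,
\begin{equation}\label{eq:rank}
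\E(\Delta-\gamma)_+\le t+P\big(|\hat r(X)-r(X)|>t\big).
\end{equation}

For (a), take $h=h^{-n}$. Condition on $X$ and on the correct examples, whose contribution to $\theta$ can be absorbed into $\phi$. Corollary~\ref{cor:loo} gives $\E|\hat r(X)-r(X)|\le C_h/\sqrt n$. Now use Markov's inequality in \eqref{eq:rank} with $t=n^{-1/4}$.

For the second bound in (a), condition on the errors. The acceptance region is then indexed by the moment sum of the correct examples. Its trace on $n_+$ points is determined by $nn_+$ instances of one tame comparison. By (F3) and Sauer's lemma there are at most $(nn_++1)^{C_h}$ traces. The VC inequality \cite[Ch.~12]{dgl} gives the bound.

For (b), let $h$ be fitted to all the data. We use the following inequality for symmetric $\{0,1\}$-valued rules \cite[Thm.~24.2]{dgl}: the mean squared error of the leave-one-out estimate is at most $1/n+6\bar\beta$, where $\bar\beta$ is the probability that deleting one example changes the output at a fresh point. For fixed $X$, apply it to the rule $x'\mapsto\one[w^T(X-x')>0]$. This gives
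\[
\E(\hat r(X)-r(X))^2\le\frac1n+6\,\E\beta_{n-1},
\]
where $\beta_{n-1}$ refers to \eqref{eq:fisher} with $\xi=X-X'$ and $\rho_\pm=\tau=0$. By Theorem~\ref{thm:fisher}(a), the right side averages to at most $C\sqrt{d/N}$. Use Chebyshev's inequality in \eqref{eq:rank} with $t=(d/N)^{1/6}$. $\square$

\subsection{Discussion}

\subsubsection{Averaging over sample sizes}
The averaging in Theorem~\ref{thm:fisher}(a) cannot be dropped. In \eqref{eq:ls} take $d=1$, $x=\xi=1$ and $\tau=0$. Let $y=\frac12-n$ with probability $1/n$, and $y=1$ otherwise. With probability $(1-1/n)^n$, the sum of the responses passes from $-1/2$ to $1/2$ at step $n+1$. So $\beta_n\ge1/4$ for $n\ge2$.

For correctors the averaging happens by itself. If the classifier outputs the chosen label with probability $\pi\in(0,1)$, then $M$ labelled inputs give a binomial number $m$ of examples. The level sets of the binomial mass function are intervals, so integrating \eqref{eq:window} over them gives
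\[
\begin{split}
\E\beta_m&\le2\max_jP(m=j)+C\,\E\sqrt{d/(m+1)}\\
&\le C\sqrt{d/(M\pi(1-\pi))}.
\end{split}
\]
At a fixed size $n\ge d$, one can instead discard a uniformly random number of examples smaller than $\lceil\sqrt{n/d}\,\rceil$. A replacement is a deletion followed by an addition, so it then changes a decision with probability at most $C\sqrt{d/n}$.

\subsubsection{Conditioning and dimension}
The upper bounds need no moments, densities, margins or eigenvalue conditions. Up to the averaging just described, the regularised classical rule is stable uniformly over distributions exactly when $d=o(n)$. Reducing the dimension before fitting it is thus a real safeguard.

\subsubsection{Tightness of Theorem~\ref{thm:tame}}
The rate $\sqrt{r/n}$ is attained by the majority vote \cite{peres}. Tameness cannot be dropped, since the parity of a count is a function of one moment. A sum modulo an integer is also the device by which Bian and Barber \cite{bian} show that the jackknife+ has no training-conditional guarantee for general learners. Theorem~\ref{thm:corrector} excludes such a failure for all tame moment projectors.

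\subsubsection{Scope of the guarantees}
Thresholds taken from in-sample scores can be analysed by VC theory alone, but they tend to be optimistic. Leave-one-out calibration is the usual remedy, and it is here that stability is needed. Our results concern rates. We have not made the constants small enough to certify a corrector trained on a few dozen errors, and we do not claim that the exponents in Theorem~\ref{thm:corrector} are optimal.

\section{Example: support vector machines in the plane}\label{sec:example}

The preference of \cite{tyukin} for Fisher discriminants over SVMs has a precise counterpart. Consider the soft-margin SVM without intercept, as in \cite{be}. Its decision at $x$ is $\sgn(w^Tx)$, where $w$ minimises
\[
\tfrac12\|w\|^2+C_0\sum_i(1-y_iw^Tx_i)_+ .
\]

\begin{thm}\label{thm:svm}
For every $C_0>0$ and $n\ge n_0$ there is a distribution on $\Real^2\times\{\pm1\}$ with the following property. For all $n\le m<2n$, adding one example to $S_m$ changes the decision of the SVM at a fresh example with probability at least $1/100$. The same is true of replacing one example.
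\end{thm}

{\it Proof of Theorem~\ref{thm:svm}.} Let $q=\lfloor n/4\rfloor$ and $J=n^3$. By rescaling the data we may assume $C_0=1/(q+\frac12)$. Let $x=y\zeta$, where $y$ is a fair sign independent of $\zeta$. With probability $1/2$ put $\zeta=(0,\eta)$, and call the example \emph{small}. Otherwise put
\[
\zeta=(1+\delta j,\ \epsilon\,\delta\,5^{j-J}),
\]
with $j$ uniform on $\{1,\dots,J\}$ and $\epsilon$ an independent fair sign, and call the example \emph{large}. Here $\delta>0$ is sufficiently small in terms of $n$, and $\eta=\delta5^{-J}/(24n)$.

Consider a sample of size at most $2n$, with $l$ small examples and at least $q+1$ large ones, whose indices $j$ are distinct. List the large ones as $\zeta_{(1)},\zeta_{(2)},\dots$ by increasing $j$. For $t\in[0,1]$ put
\[
w(t)=C_0\Big(\sum_{i\le q}\zeta_{(i)}+t\zeta_{(q+1)}+l\,(0,\eta)\Big).
\]
Then $w(t)=(C_0(q+t),0)+O(\delta)$, with constants depending on $n$. So $w(t)^T\zeta_{(q+1)}=1$ for some $t\in[\frac13,\frac23]$. For this $w=w(t)$,
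\[
w^T(\zeta_{(i+1)}-\zeta_{(i)})\ge\delta/2-O(\delta^2)>0 .
\]
The margins $w^T\zeta$ are therefore below $1$ for the small examples and the first $q$ large ones, equal to $1$ for $\zeta_{(q+1)}$, and above $1$ for the rest. These are the optimality conditions, so $w$ is the SVM solution.

Let $j$ be the index of $\zeta_{(q+1)}$. This example contributes at least $\frac13\delta5^{j-J}$ in absolute value to $w_2/C_0$. The earlier large examples contribute less than $\frac14\delta5^{j-J}$ in total, and the small ones less than $\frac1{12}\delta5^{j-J}$. Hence $\sgn w_2$ is the sign $\epsilon$ of $\zeta_{(q+1)}$. It determines the decision at every small example.

With probability $1-o(1)$, the sample $S_{m+1}$ has at least $q+2$ large examples, all with distinct indices. Given this, its last example is one of $\zeta_{(1)},\dots,\zeta_{(q+1)}$ with probability $(q+1)/(m+1)\ge1/8$. Deleting it then hands the decision to $\zeta_{(q+2)}$, whose sign is independent. A fresh test example is small with probability $1/2$. So the decision changes with probability at least $1/32-o(1)$.

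For a replacement, argue in the same way with $S_m$, and require in addition that the inserted example is small. This gives $1/64-o(1)$. $\square$

In this example the data are bounded and $C_0=O(1/n)$, so the real-valued scores are uniformly stable in the sense of \cite{be}. Stability of scores therefore does not give stability of decisions. By Theorem~\ref{thm:fisher}, no planar distribution, however degenerate, has this effect on Fisher's rule. The example does not say that SVMs generalise badly, and their risk can be certified by compression arguments \cite{campi}.

\section{Conclusion}\label{sec:conclusion}

The stability that motivates the use of Fisher discriminants in AI correctors is a property of the algorithm and requires nothing of the data distribution. Its worst-case order is $\sqrt{d/n}$. In fixed dimension, the order $n^{-1/2}$ is shared by all tame rules that see the sample only through finitely many moments, while the SVM has no distribution-free stability at all. As a result, moment-based projectors can be fitted and calibrated on the same errors with provable guarantees. We have not determined whether the order $\sqrt{d/n}$ also holds for replacement of one example at every single sample size, without random discarding.

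\begin{thebibliography}{99}
\bibitem{gorban} A.~N. Gorban, A.~Golubkov, B.~Grechuk, E.~M. Mirkes, and I.~Y. Tyukin, ``Correction of AI systems by linear discriminants: Probabilistic foundations,'' \emph{Inf. Sci.}, vol.~466, 2018.
\bibitem{tyukin} I.~Y. Tyukin, T.~Tyukina, D.~van Helden, Z.~Zheng, E.~M. Mirkes, O.~J. Sutton, Q.~Zhou, A.~N. Gorban, and P.~Allison, ``Weakly supervised learners for correction of AI errors with provable performance guarantees,'' arXiv:2402.00899, 2024.
\bibitem{rw} W.~H. Rogers and T.~J. Wagner, ``A finite sample distribution-free performance bound for local discrimination rules,'' \emph{Ann. Statist.}, vol.~6, 1978.
\bibitem{dw} L.~Devroye and T.~J. Wagner, ``Distribution-free performance bounds for potential function rules,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, 1979.
\bibitem{kr} M.~Kearns and D.~Ron, ``Algorithmic stability and sanity-check bounds for leave-one-out cross-validation,'' \emph{Neural Comput.}, vol.~11, 1999.
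\bibitem{dgl} L.~Devroye, L.~Gy\"orfi, and G.~Lugosi, \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
\bibitem{jackknife} R.~F. Barber, E.~J. Cand\`es, A.~Ramdas, and R.~J. Tibshirani, ``Predictive inference with the jackknife+,'' \emph{Ann. Statist.}, vol.~49, 2021.
\bibitem{liang} R.~Liang and R.~F. Barber, ``Algorithmic stability implies training-conditional coverage for distribution-free prediction methods,'' arXiv:2311.04295, 2023.
\bibitem{bagging} J.~A. Soloff, R.~F. Barber, and R.~Willett, ``Bagging provides assumption-free stability,'' \emph{J. Mach. Learn. Res.}, vol.~25, 2024.
\bibitem{be} O.~Bousquet and A.~Elisseeff, ``Stability and generalization,'' \emph{J. Mach. Learn. Res.}, vol.~2, 2002.
\bibitem{gibbs} I.~Gibbs and E.~J. Cand\`es, ``Characterizing the training-conditional coverage of full conformal inference in high dimensions,'' arXiv:2502.20579, 2025.
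\bibitem{lm} P.~A. Lachenbruch and M.~R. Mickey, ``Estimation of error rates in discriminant analysis,'' \emph{Technometrics}, vol.~10, 1968.
\bibitem{gl} C.~Gotsman and N.~Linial, ``Spectral properties of threshold functions,'' \emph{Combinatorica}, vol.~14, 1994.
\bibitem{kane} D.~M. Kane, ``The correct exponent for the Gotsman--Linial conjecture,'' \emph{Comput. Complexity}, vol.~23, 2014.
\bibitem{kane2} D.~M. Kane, ``The average sensitivity of an intersection of half spaces,'' in \emph{Proc. STOC}, 2014.
\bibitem{peres} Y.~Peres, ``Noise stability of weighted majority,'' arXiv:math/0412377, 2004.
\bibitem{fks} J.~Fox, M.~Kwan, and H.~Spink, ``Geometric and o-minimal Littlewood--Offord problems,'' \emph{Ann. Probab.}, vol.~51, 2023.
\bibitem{vershynin} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\bibitem{gj} P.~W. Goldberg and M.~R. Jerrum, ``Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers,'' \emph{Mach. Learn.}, vol.~18, 1995.
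\bibitem{wilkie} A.~J. Wilkie, ``Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function,'' \emph{J. Amer. Math. Soc.}, vol.~9, 1996.
\bibitem{vdd} L.~van den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge Univ. Press, 1998.
\bibitem{vovk} V.~Vovk, ``Cross-conformal predictors,'' \emph{Ann. Math. Artif. Intell.}, vol.~74, 2015.
\bibitem{bian} M.~Bian and R.~F. Barber, ``Training-conditional coverage for distribution-free predictive inference,'' \emph{Electron. J. Stat.}, vol.~17, 2023.
\bibitem{campi} M.~C. Campi and S.~Garatti, ``Compression, generalization and learning,'' \emph{J. Mach. Learn. Res.}, vol.~24, 2023.
\end{thebibliography}

\end{document}
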